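# A common Ritz basis for optimization problems whose solutions have finite joint variation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Error estimates for the extended Ritz method are derived that hold for a whole family of problems with one choice of basis functions. For a bounded subset $G$ of a real normed space, $G$-variation is extended from single elements to sets $F$. When this joint variation $\|F\|_G$ is finite, $G$ contains a sequence whose first $n$ terms span a subspace within $C\|F\|_G\,b_{\lceil n/C\rceil}(G)$ of every element of $F$. Here $C$ is an absolute constant and $b_n(G)$ is the best lower $\ell_1$-estimate satisfied by $n$ elements of $G$. For every $G$, this bound is optimal in the worst case over $F$, up to absolute constants in the error and the index. The estimates of Kůrková and Sanguineti follow, with this bound and this one basis, for all problems having an argminimum in $F$, a functional continuous there, and a closed convex admissible set with zero in its interior. In Banach spaces they extend to closed nonconvex admissible sets satisfying a local regularity condition, once the bound is small enough. Applications are given to best approximation and to learning from data.

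## 1 Introduction

A functional $\Phi$ on an infinite-dimensional admissible set $M$ usually has to be minimized over functions with finitely many parameters. The classical Ritz method uses subspaces $X_n$ spanned by the first $n$ terms of a fixed sequence. The extended Ritz method uses the set $\operatorname{span}_nG$ of all linear combinations of $n$ elements of a set $G$. This can be far more accurate, but the basis functions must be found anew for each problem, by a nonconvex search.

Kůrková and Sanguineti [11, Theorem 4.2] estimated the error of the extended method in Hilbert spaces. For $M$ closed and convex with $0\in\operatorname{int}M$, they proved

$$\inf_{M\cap \operatorname{span}_nG}\Phi-\Phi(g^o)\le\alpha\left((1+c\|g^o\|)\sqrt{\frac{(s_G\|g^o\|_G)^2-\|g^o\|^2}{n}}\right).\tag{1.1}$$

Here $g^o$ is an argminimum, $\|g^o\|_G$ is its $G$-variation, and $\alpha$ is the modulus of continuity of $\Phi$ at $g^o$. The number $c$ is the Lipschitz constant of the Minkowski functional of $M$, and $s_G=\sup_{g\in G}\|g\|$.

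The square root comes from the theorem of Maurey, Jones, and Barron [18], [9], [2], which has since been refined. Makovoz [15] exploited compactness of $G$. Siegel and Xu [23] and Li and Siegel [13] obtained bounds by entropy numbers in Hilbert spaces, and Li [12] extended them to smooth Banach spaces with a loss growing in $n$. Discrepancy methods apply in other norms [20], [14], [22]. In all these results the basis functions depend on the element approximated.

Some dependence is unavoidable, since linear subspaces can approximate a whole ball in $G$-variation very badly [2]. A common basis does exist for functions whose representing measures are dominated by one measure. Random sampling gives rates of Maurey's type [4], [19], and weighted sampling gives faster ones in Hilbert spaces [1]. Read in dual form, Temlyakov's sampling theorem [24] gives a common basis in any norm, with an error governed by the Gelfand numbers of the natural map $\ell_1(G)\to X$. These do not tend to zero unless $G$ is precompact.

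In this paper we determine the worst-case accuracy of a common basis for every bounded $G$ in every normed space. We measure domination of a set $F$ by its *joint variation* $\|F\|_G$, which equals $\|g^o\|_G$ for $F=\{g^o\}$. When it is finite, we find one sequence in $G$ for which

$$\inf_{M\cap X_n}\Phi-\Phi(g^o)\le\alpha\Big((1+c\|g^o\|)\,C\|F\|_G\,b_{\lceil n/C\rceil}(G)\Big)\tag{1.2}$$

holds for all $n$ and all problems as above with $g^o\in F$. The main point is the order of the quantifiers: $X_n\subset\operatorname{span}_nG$ is chosen before $M$, $\Phi$, and $g^o$, although $F$ may be infinite-dimensional.

The number $b_n(G)$ is at most $s_G/\sqrt n$ in a Hilbert space. In every space it is at most four times the $n$th entropy number of the symmetric convex hull of $G$. So the common basis attains the order of (1.1) and the faster entropy rates. The constant $C$ is not computed, and for a single problem (1.1) can be numerically smaller.

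Section 2 fixes notation and tools. Section 3 constructs the common basis, and Section 4 derives the estimates for optimization. Section 5 treats nonconvex admissible sets. Section 6 proves optimality of the bound and considers perceptrons, Section 7 considers learning from data, and Section 8 discusses the scope of the results.

## 2 Preliminaries

Throughout, $X$ is a real normed space with dual $X^*$, $B_r$ is its closed ball of radius $r$ about zero, and $G\subset X$ is nonempty and bounded. The $G$-variation $\|f\|_G$ is the Minkowski functional of $\operatorname{cl\,conv}(G\cup-G)$. The entropy number $e_n(G)$ is the infimum of the radii for which $2^n$ balls cover this set. By $\sigma_1,\sigma_2,\dots$ we denote independent uniform random signs.

Let $g^o$ minimize $\Phi:X\to(-\infty,+\infty]$ over $M$, with $\Phi(g^o)$ finite. The moduli of continuity and of Tychonov well-posedness at $g^o$ are

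$$\alpha(t)=\sup_{\|f-g^o\|\le t}|\Phi(f)-\Phi(g^o)|,\qquad \xi(t)=\inf_{f\in M,\ \|f-g^o\|=t}\Phi(f)-\Phi(g^o).$$

A nonnegative function $\delta$ is a modulus of convexity of $\Phi$ on a convex set $M$ if

$$\Phi(tf+(1-t)g)\le t\Phi(f)+(1-t)\Phi(g)-t(1-t)\delta(\|f-g\|)$$

for all $f,g\in M$ and $t\in[0,1]$. We write $\operatorname{argmin}_\varepsilon(M,\Phi)$ for the set of $f\in M$ with $\Phi(f)<\inf_M\Phi+\varepsilon$.

A *weight* is a finitely supported function $\mu:G\to[0,\infty)$. Its mass is $|\mu|=\sum_g\mu(g)$, and $\#\mu$ is the size of its support. We set

$$Z(\mu)=\Big\{\sum_g a_g\,g:\ |a_g|\le\mu(g)\Big\},\qquad \langle\mu,\psi\rangle=\sum_g\mu(g)\psi(g).$$

By the separation theorem,

$$Z(\mu)\subset Z(\lambda)+B_t\iff \langle\mu,|\varphi|\rangle\le\langle\lambda,|\varphi|\rangle+t\|\varphi\|\quad\text{for all }\varphi\in X^*.\tag{2.1}$$

The *joint variation* $\|F\|_G$ of $F\subset X$ is the infimum of all $V>0$ with the following property: for every $\varepsilon>0$ there is a weight $\mu$ with $|\mu|\le V$ and $F\subset Z(\mu)+B_\varepsilon$.

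**Proposition 2.1.** *(i) For every $f\in X$, $\|\{f\}\|_G=\|f\|_G$.*

*(ii) Let $X$ be complete, $(\Omega,\pi)$ a finite measure space, and $\omega\mapsto g_\omega\in G$ strongly measurable. Then the set of all integrals $\int h(\omega)g_\omega\,d\pi$ with $h$ measurable and $|h|\le1$ has joint variation at most $\pi(\Omega)$.*

**Proof.** (i) The union of the sets $Z(\mu)$ with $|\mu|\le V$ is $V\operatorname{conv}(G\cup-G)$.

(ii) Choose a simple map $\omega\mapsto g'_\omega\in G$ with $\int\|g_\omega-g'_\omega\|\,d\pi\le\varepsilon$, and let $\mu$ be the image of $\pi$ under it. □

Our rates are expressed through the nonincreasing sequence

$$b_n(G)=\sup_{g_1,\dots,g_n\in G}\ \min_{|a_1|+\dots+|a_n|=1}\Big\|\sum_{i=1}^na_ig_i\Big\|.$$

Quantities of this kind occur in the study of shattering by linear functionals and of approximate Radon theorems [16], [8]. Note that $b_1(G)=s_G$.

**Proposition 2.2.** *(i) In a Hilbert space, $b_n(G)\le s_Gn^{-1/2}$.*

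*(ii) In $L_p$, $b_n(G)\le s_Gn^{1/p-1}$ for $1\le p\le2$, and $b_n(G)\le s_G\sqrt{p/n}$ for $2\le p<\infty$.*

*(iii) In every normed space, $b_n(G)\le4e_n(G)$.*

**Proof.** Suppose that $\|\sum a_ig_i\|\ge b\sum|a_i|$ for all $a\in\mathbb R^n$, with $b>0$. Then $nb\le\mathbb E\|\sum\sigma_ig_i\|$, so (i) and (ii) follow from the type inequalities for these spaces.

For (iii), the preimage of a ball of radius $\varepsilon$ under $a\mapsto\sum a_ig_i$ lies in an $\ell_1$-ball of radius $2\varepsilon/b$. If $2^n$ such preimages cover the unit $\ell_1$-ball, comparison of volumes gives $1\le2^n(2\varepsilon/b)^n$. □

A class $\mathcal A$ of real functions *$t$-shatters* a finite set $I$ if there are levels $r_i$, $i\in I$, such that for every $s\in\{-1,1\}^I$ some $a\in\mathcal A$ satisfies $s_i(a(i)-r_i)\ge t$ on $I$. If $\mathcal A$ is convex and symmetric, the levels can be taken to be zero: use half the difference of the functions for $s$ and $-s$. In particular, if the unit ball of $X^*$ $t$-shatters $n$ elements of $G$, then $b_n(G)\ge t$.

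We need the following theorem, which goes back to Elton [6].

**Theorem 2.3** (Mendelson and Vershynin [17]). *For every $\varepsilon\in(0,1)$ there is $\kappa=\kappa(\varepsilon)\in(0,1)$ such that every $\mathcal A\subset[-1,1]^m$ with $\mathbb E\sup_{a\in\mathcal A}\sum_i\sigma_ia_i\ge\varepsilon m$ $\kappa$-shatters a set of at least $\kappa m$ coordinates.*

To obtain this form, let $N$ be the covering number of $\mathcal A$ at radius $\varepsilon/2$ in the normalized Euclidean norm. The expectation is at most $\varepsilon m/2+\sqrt{2m\ln N}$, so $\ln N\ge\varepsilon^2m/8$. By [17, Theorem 1], $\ln N\le c_1v\ln(4/\varepsilon)$, where $v$ is the largest size of a $c_2\varepsilon$-shattered set and $c_1,c_2>0$ are absolute.

## 3 Variable-basis approximation with a common basis

The next theorem takes the place of the Maurey–Jones–Barron bound.

**Theorem 3.1.** *There is an absolute constant $C$ such that the following hold for every normed space $X$ and every nonempty bounded $G\subset X$.*

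*(i) For every weight $\mu$ and every $n\ge1$ there is a weight $\lambda$, supported within the support of $\mu$, such that*

$$\#\lambda\le Cn,\qquad|\lambda|\le C|\mu|,\qquad Z(\mu)\subset Z(\lambda)+B_{C|\mu|b_n(G)}.$$

*(ii) For every $F\subset X$ with $\|F\|_G<\infty$ there is a sequence $\{g_i\}$ in $G$ such that the subspaces $X_n=\operatorname{span}\{g_1,\dots,g_n\}$ satisfy, for all $n\ge1$,*

$$\sup_{f\in F}\operatorname{dist}(f,X_n)\le\Delta_n:=C\|F\|_G\,b_{\lceil n/C\rceil}(G).\tag{3.1}$$

By (2.1), we must control the functions $|\varphi|$ on $G$, whereas $b_n(G)$ describes only the linear functionals $\varphi$. Lemma 3.4 bridges this gap.

In Lemmas 3.2, 3.4, and 3.5 we fix $n$ and **assume $b_n(G)<1$**. All weights constructed from a weight $\mu$ are supported within the support of $\mu$. The first lemma reduces the support by a fixed factor, at the price of multiplying the mass by a constant.

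**Lemma 3.2.** *There are an absolute constant $C_0$ and, for each $\rho\in(0,1)$, a constant $A=A(\rho)\ge1$ with the following property. If $k\ge C_0n$ is real and $\#\mu\le k/\rho$, then some weight $\lambda$ satisfies*

$$\#\lambda\le k,\qquad|\lambda|\le A|\mu|,\qquad Z(\mu)\subset Z(\lambda)+B_{A|\mu|}.$$

**Proof.** Let $\kappa=\kappa(1/4)$ and $C_0=2/\kappa$, and suppose that $N=\#\mu>k$. Let $g_1,\dots,g_m$, with $m=\lceil N/2\rceil$, be the elements of the support with the smallest weights. Each has weight at most $w=2|\mu|/N$, and $\kappa m\ge n$. Set

$$D=\Big\{y\in[-1,1]^m:\ \Big\|\sum y_ig_i\Big\|\le m/\kappa\Big\}.$$

By the minimax theorem,

$$\max_{y\in D}\sum\sigma_iy_i=\inf_{\varphi\in X^*}\Big(\sum|\sigma_i-\varphi(g_i)|+\frac m\kappa\|\varphi\|\Big).\tag{3.2}$$

We claim that the expectation of (3.2) is at least $m/4$. Otherwise, for at least half of the sign vectors, there is $\varphi$ with $\|\varphi\|\le\kappa$ and $\sum|\sigma_i-\varphi(g_i)|\le m/2$. Truncating the numbers $\varphi(g_i)$ to $[-1,1]$ gives a vector $a$ with $\sum\sigma_ia_i\ge m/2$.

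The class of all truncated vectors with $\|\varphi\|\le\kappa$ contains zero, so it satisfies the hypothesis of Theorem 2.3 with $\varepsilon=1/4$. Hence it $\kappa$-shatters $n$ coordinates, and so does the untruncated class. This gives $b_n(G)\ge1$, a contradiction.

By the claim and Theorem 2.3, the convex symmetric set $D$ $\kappa$-shatters a set $J$ of at least $\kappa m$ coordinates. Given $\varphi\in X^*$, choose $y\in D$ with $y_i\varphi(g_i)\ge\kappa|\varphi(g_i)|$ on $J$. Then

$$\kappa\sum_{i\in J}|\varphi(g_i)|\le\sum_{i\le m,\ i\notin J}|\varphi(g_i)|+\frac m\kappa\|\varphi\|.$$

Form $\mu'$ from $\mu$ by deleting the $g_i$ with $i\in J$ and adding $w/\kappa$ to the weights of the other $g_i$, $i\le m$. Multiplying the last inequality by $w/\kappa$ and using (2.1), we get

$$\#\mu'\le(1-\kappa/2)N,\qquad|\mu'|\le(1+2/\kappa)|\mu|,\qquad Z(\mu)\subset Z(\mu')+B_{2|\mu|/\kappa^2}.$$

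After at most $\lceil(2/\kappa)\ln(1/\rho)\rceil$ such steps the support has size at most $k$. □

For the idea of the next lemma we credit Reis and Rothvoss's work on sparsification of zonotopes [21]. We include a proof. The support function of a convex set $K$ is denoted by $h_K$.

**Lemma 3.3.** *Let $K$ be a symmetric convex body in a finite-dimensional space $E$, let $g_1,\dots,g_m\in E$, and let $Z=\sum_i[-g_i,g_i]$. Then*

$$\mathbb P\Big(\sum_i\sigma_i|\varphi(g_i)|\le h_K(\varphi)\ \text{ for all }\varphi\in E^*\Big)\ge\frac{\operatorname{vol}K}{\operatorname{vol}(K+Z)}.$$

**Proof.** We may assume that all $g_i$ are nonzero. For $s\in\{-1,0,1\}^m$ let

$$K(s)=\Big\{x\in E:\ \varphi(x)\le h_K(\varphi)-\sum_is_i|\varphi(g_i)|\ \text{ for all }\varphi\in E^*\Big\}.$$

This is a compact, convex, symmetric subset of $K+Z$, possibly empty, and $K(0)=K$.

Suppose that $s_i=0$, and let $s^\pm$ be $s$ with its $i$th entry replaced by $\pm1$. Then

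$$K(s^-)\supset K(s)+[-g_i,g_i],\qquad K(s^+)\supset\{x:\ x+[-g_i,g_i]\subset K(s)\}.$$

Consider a line parallel to $g_i$ meeting $K(s)$ in a segment of length $\ell$, measured in units of $g_i$. It meets $K(s^-)$ in length at least $\ell+2$ and $K(s^+)$ in length at least $\ell-2$. By Fubini's theorem,

$$\operatorname{vol}K(s^-)+\operatorname{vol}K(s^+)\ge2\operatorname{vol}K(s).$$

Applying this to one coordinate after another gives $\mathbb E\operatorname{vol}K(\sigma)\ge\operatorname{vol}K$. So $K(\sigma)$ is nonempty with at least the stated probability. When it is nonempty it contains zero, which is the required inequality. □

**Lemma 3.4.** *For every $\theta\in(0,1)$ there is $L=L(\theta)$ with the following property. For a finite set $G_0\subset G$, let $\mathcal H$ consist of all finite sums $\psi=\sum_j|\varphi_j|$, $\varphi_j\in X^*$, such that*

$$\sum_j\|\varphi_j\|\le1/L\qquad\text{and}\qquad\psi\le1\ \text{ on }G_0.$$

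*Then $\mathcal H$ does not $\theta$-shatter any subset of $G_0$ with at least $Ln$ elements.*

**Proof.** Choose $\rho\in(0,1)$, depending only on $\theta$, so small that

$$(1+2\rho)\Big(\frac9{\theta\rho}\Big)^\rho<e^{\theta^2/8}.$$

Let $A=A(\rho)$ and $L=\max\{C_0/\rho,\ 4A/(\theta\rho)\}$. Suppose that $g_1,\dots,g_m$, with $m\ge Ln$, are $\theta$-shattered. The levels $r_i$ necessarily lie in $[0,1]$.

We work in $E=\operatorname{span}\{g_1,\dots,g_m\}$, with balls taken in $E$. Let $Z=\sum_i[-g_i,g_i]$ and $t=Am$. Lemma 3.2, applied to unit weights with $k=\rho m$, gives a subspace $Y\subset E$ with $\dim Y\le\rho m$ and $Z\subset Y+B_t$. Put

$$K=\frac\theta4Z+B_{t/\rho}.$$

Since $B_t\subset\rho K$ and $Z+B_t\subset(4/\theta)K$, we have

$$Z\subset\big(Y\cap(4/\theta)K\big)+\rho K.$$

By the volume bound for nets in $Y$, the set $Y\cap(4/\theta)K$ is covered by at most $(9/(\theta\rho))^{\rho m}$ translates of $\rho K$. Hence $K+Z$ is covered by that many translates of $(1+2\rho)K$. As $\dim E\le m$,

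$$\operatorname{vol}(K+Z)<e^{\theta^2m/8}\operatorname{vol}K.$$

So the event in Lemma 3.3 has probability greater than $e^{-\theta^2m/8}$. By Hoeffding's inequality, the event $\sum\sigma_ir_i\le-\theta m/2$ has probability at most $e^{-\theta^2m/8}$. Thus some sign vector $s$ satisfies both $\sum s_ir_i>-\theta m/2$ and

$$\sum_is_i|\varphi(g_i)|\le\frac\theta4\sum_i|\varphi(g_i)|+\frac{Am}\rho\|\varphi\|\qquad\text{for all }\varphi\in X^*.$$

Summing over the terms $\varphi_j$ of any $\psi\in\mathcal H$ gives

$$\sum_is_i\psi(g_i)\le\frac{\theta m}4+\frac{Am}{\rho L}\le\frac{\theta m}2.$$

But shattering provides $\psi\in\mathcal H$ with $\sum s_i\psi(g_i)\ge\sum s_ir_i+\theta m>\theta m/2$, a contradiction. □

We can now replace a weight of arbitrary support size by a sparse one, up to a remainder of small mass. The same remainder weight serves all elements of $Z(\mu)$.

**Lemma 3.5.** *For every $\eta\in(0,1)$ there is $L'=L'(\eta)$ such that, for every weight $\mu$, there are weights $\lambda,\nu$ with*

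$$\#\lambda\le L'n,\qquad|\lambda|\le|\mu|,\qquad|\nu|\le\eta|\mu|,\qquad Z(\mu)\subset Z(\lambda)+Z(\nu)+B_{L'|\mu|}.$$

**Proof.** We may assume $|\mu|=1$. Let $G_0$ be the support of $\mu$ and $\theta=\kappa(\eta/2)$. Take $L$ and $\mathcal H$ from Lemma 3.4, and put $k=\lceil Ln/\theta\rceil$. For any $g_1,\dots,g_k\in G_0$,

$$\mathbb E\sup_{\psi\in\mathcal H}\sum_i\sigma_i\psi(g_i)<\eta k/2.$$

Indeed, otherwise Theorem 2.3 gives at least $Ln$ $\theta$-shattered coordinates. These correspond to distinct elements of $G_0$, contrary to Lemma 3.4.

Draw $g_1,\dots,g_k$ independently from $\mu$, and let $\lambda$ be their empirical distribution. By symmetrization, $\mathbb E\sup_{\mathcal H}\langle\mu-\lambda,\psi\rangle\le\eta$. Fix a sample for which the supremum is at most $\eta$. By homogeneity, every finite sum $\psi=\sum_j|\varphi_j|$ satisfies

$$\langle\mu-\lambda,\psi\rangle\le\eta\max_{G_0}\psi+L\sum_j\|\varphi_j\|.\tag{3.3}$$

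Let $S$ be the simplex of weights on $G_0$ of mass $\eta$, and set

$$\Gamma(\nu,\varphi)=\langle\mu-\lambda-\nu,|\varphi|\rangle-L\|\varphi\|.$$

Take finitely many functionals $\varphi_j$ and a probability vector $(p_j)$. Applying (3.3) to the functionals $p_j\varphi_j$ gives $\min_{\nu\in S}\sum_jp_j\Gamma(\nu,\varphi_j)\le0$. Since $\Gamma$ is affine in $\nu$, the minimax theorem gives $\nu\in S$ with $\Gamma(\nu,\varphi_j)\le0$ for every $j$.

By compactness of $S$, one $\nu$ works for all $\varphi\in X^*$. Now (2.1) gives the assertion with $L'=L/\theta+1$. □

**Proof of Theorem 3.1.** (i) First suppose $b_n(G)<1$. Set

$$A=A(1/2),\qquad\eta=\frac1{2A},\qquad L'=L'(\eta),\qquad k=n\max\{C_0,L'\}.$$

Define $t_0=s_G$ and $t_{j+1}=L'+\eta t_j+2A$. We show by induction on $j$ that for every weight $\mu$ there is a weight $\lambda$ with

$$\#\lambda\le k,\qquad|\lambda|\le2A|\mu|,\qquad Z(\mu)\subset Z(\lambda)+B_{t_j|\mu|}.\tag{3.4}$$

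For $j=0$ take $\lambda=0$.

For the inductive step, Lemma 3.5 replaces $\mu$ by $\lambda_1+\nu$, with error $L'|\mu|$. The induction hypothesis replaces $\nu$ by a weight $\lambda_2$, with error at most $\eta t_j|\mu|$ and with $|\lambda_2|\le2A\eta|\mu|=|\mu|$. The weight $\lambda_1+\lambda_2$ has support size at most $2k$ and mass at most $2|\mu|$. Lemma 3.2 reduces its support size to at most $k$, with resulting mass and additional error each at most $2A|\mu|$. This proves (3.4) for $j+1$.

Since $\eta\le1/2$, we have $t_j\le2(L'+2A)+1$ for large $j$. Thus there is an absolute integer $C_1$ for which we obtain $\#\lambda\le C_1n$, $|\lambda|\le C_1|\mu|$, and error at most $C_1|\mu|$.

In general, apply this to the norm $\|\cdot\|/b$ with $b>b_n(G)$, and let $b$ decrease to $b_n(G)$. The resulting weights are bounded and supported in one finite set, so a subsequence converges. By (2.1), its limit satisfies (i) with the constant $C_1$.

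(ii) We first show that for every $m$ there are $C_1m$ elements of $G$, with repetitions allowed, whose span is within $3C_1\|F\|_Gb_m(G)$ of each $f\in F$. If $\|F\|_G=0$, then $F\subset\{0\}$. If $b_m(G)=0$, then $\operatorname{span}G$ has dimension less than $m$ and contains $F$. Otherwise, choose $\mu$ with $|\mu|\le2\|F\|_G$ and $F\subset Z(\mu)+B_\varepsilon$ for $\varepsilon=\|F\|_Gb_m(G)$, and apply (i).

List these blocks consecutively for $m=1,2,4,\dots$, and put $C=4C_1$. If $n\ge2C_1$, the first $n$ terms contain a complete block with $m>n/C$, which gives (3.1). If $n<2C_1$, then $\lceil n/C\rceil=1$, and (3.1) follows from $\|f\|\le s_G\|F\|_G$. □

## 4 Rates of approximate optimization over a common basis

To pass from $X_n$ to $M\cap X_n$ we rescale, as in [11, Lemma 4.1].

**Lemma 4.1.** *Let $M$ be closed and convex with $0\in\operatorname{int}M$, and let $c$ be the Lipschitz constant of its Minkowski functional $p_M$. For every $g\in M$ and every finite-dimensional subspace $Y$, there is $h\in M\cap Y$ with*

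$$\|h-g\|\le(1+c\|g\|)\operatorname{dist}(g,Y).$$

**Proof.** Let $y\in Y$ be nearest to $g$, and let $r=\|y-g\|$. Then $p_M(y)\le1+cr$, so $h=y/(1+cr)$ belongs to $M\cap Y$. Moreover,

$$\|h-g\|=\frac{\|y-g-cr\,g\|}{1+cr}\le(1+c\|g\|)r.\qquad\square$$

**Theorem 4.2.** *Let $X$ be a normed space, $G\subset X$ nonempty and bounded, and $F\subset X$ with $\|F\|_G<\infty$. Let $X_n$ and $\Delta_n$ be as in Theorem 3.1 (ii), so that they depend only on $X$, $G$, and $F$.*

*Consider any problem $(M,\Phi)$ with $M$ closed and convex, $0\in\operatorname{int}M$, and an argminimum $g^o\in F$ at which $\Phi$ is finite and continuous with modulus $\alpha$. Let $c$ be the Lipschitz constant of $p_M$, let $f_n\in\operatorname{argmin}_{\varepsilon_n}(M\cap X_n,\Phi)$, and put*

$$E_n=\alpha\big((1+c\|g^o\|)\Delta_n\big).$$

*Then for every $n\ge1$:*

*(i) $\displaystyle\inf_{M\cap\operatorname{span}_nG}\Phi-\Phi(g^o)\le\inf_{M\cap X_n}\Phi-\Phi(g^o)\le E_n$;*

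*(ii) $\Phi(f_n)-\Phi(g^o)\le E_n+\varepsilon_n$, so $\{f_n\}$ is a minimizing sequence if $b_n(G)\to0$ and $\varepsilon_n\to0$;*

*(iii) $\xi(\|f_n-g^o\|)\le E_n+\varepsilon_n$;*

*(iv) if $\delta$ is a modulus of convexity of $\Phi$ on $M$, then $\delta(\|f_n-g^o\|)\le E_n+\varepsilon_n$.*

*Items (ii)–(iv) also hold for $f_n\in\operatorname{argmin}_{\varepsilon_n}(M\cap\operatorname{span}_nG,\Phi)$.*

**Proof.** (i) The first inequality holds because $X_n\subset\operatorname{span}_nG$. By (3.1) and Lemma 4.1, some $h\in M\cap X_n$ satisfies $\|h-g^o\|\le(1+c\|g^o\|)\Delta_n$. Hence $\Phi(h)-\Phi(g^o)\le E_n$.

(ii) For either choice of $f_n$, the inequality follows from (i). If $b_n(G)\to0$, then $E_n\to0$ by continuity of $\Phi$ at $g^o$.

(iii) By definition, $\xi(\|f_n-g^o\|)\le\Phi(f_n)-\Phi(g^o)$.

(iv) Minimality of $g^o$ and the inequality defining $\delta$ give $(1-t)\delta(\|f_n-g^o\|)\le\Phi(f_n)-\Phi(g^o)$ for $0<t<1$. Let $t\to0$ and use (ii). □

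With $F=\{g^o\}$, Proposition 2.2 recovers the orders of [11, Theorems 4.2 and 4.3]. Enlarging $F$ costs nothing as long as its joint variation stays the same. For instance, if $g^o=\sum_ia_ig_i$ with $\sum|a_i|\le V$, the bound with $V$ in place of $\|F\|_G$ holds simultaneously for all argminima $\sum_ia_i'g_i$ with $|a_i'|\le|a_i|$. When $\Phi$ is convex, each approximate problem $(M\cap X_n,\Phi)$ is a convex problem in $n$ coefficients.

## 5 Estimates for nonconvex problems

When $M$ is nonconvex or has no interior, rescaling may fail to restore admissibility. However, $X_n$ also approximates any correcting directions that we include in $F$. The condition below is a variant of the compactly epi-Lipschitzian property of Borwein and Strojwas [3].

**Theorem 5.1.** *Let $X$ be complete, and let $G,F,X_n,\Delta_n$ be as in Theorem 4.2. Let $M$ be closed, and let $g^o\in F$ be an argminimum at which $\Phi$ is finite and continuous with modulus $\alpha$. Suppose that there are $a,R,\rho>0$ and $Q\subset aF\cap B_R$ such that*

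$$x\in M+\|x-g\|\,Q\tag{5.1}$$

*whenever $g\in M$, $\|g-g^o\|\le\rho$, and $\|x-g\|\le\rho$. Then Theorem 4.2 (i)–(iii) hold with $E_n=\alpha(2(1+R)\Delta_n)$, for every $n$ such that*

$$a\Delta_n\le1/2\qquad\text{and}\qquad2(1+R)\Delta_n\le\rho.$$

**Proof.** Start with $h_0=g^o$. Given $h_j\in M$, let $x_j$ be a nearest point of $X_n$, and put $t_j=\|x_j-h_j\|$. By (5.1), there is $q_j\in Q$ with $h_{j+1}=x_j-t_jq_j\in M$. Then

$$t_{j+1}=t_j\operatorname{dist}(q_j,X_n)\le t_j/2,\qquad\|h_{j+1}-h_j\|\le(1+R)t_j.$$

Inductively, $t_j\le2^{-j}\Delta_n$ and $\|h_j-g^o\|\le2(1+R)\Delta_n$, so (5.1) applies at every step. The sequence $\{h_j\}$ converges to a point of $M\cap X_n$ within $2(1+R)\Delta_n$ of $g^o$. The rest is as in the proof of Theorem 4.2. □

For example, let $M=\Lambda^{-1}(S)$, where $\Lambda:X\to\mathbb R^m$ is continuously differentiable and $S$ is any closed set. Suppose that $\Lambda'(g^o)$ has a linear right inverse $T$ mapping the unit ball $U$ of $\mathbb R^m$ into $F$. Let $\ell$ be a Lipschitz constant of $\Lambda$ near $g^o$.

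For small $\rho$, the map $u\mapsto u+\Lambda(x-Tu)-\Lambda(g)$ is a $\frac12$-contraction of the ball $2\ell\|x-g\|U$ into itself. Its fixed point satisfies $x-Tu\in M$. So (5.1) holds with $Q=2\ell\,T(U)$ and $a=2\ell$.

## 6 Application to best approximation problems

For $f\in X$, the problem of minimizing $\|\cdot-f\|$ over $X$ has $g^o=f$, $c=0$, and $\alpha(t)=t$. These problems show that Theorem 4.2 is optimal for each $G$, even if the common subspace need not be spanned by elements of $G$.

**Theorem 6.1.** *For every normed space $X$, every nonempty bounded $G\subset X$, and every $n\ge1$,*

$$\frac1{16}\,b_{20n}(G)\le\sup_{\|F\|_G\le1}\ \inf_{\dim Y\le n}\ \sup_{f\in F}\operatorname{dist}(f,Y)\le C\,b_{\lceil n/C\rceil}(G),$$

*where $Y$ ranges over linear subspaces of $X$.*

**Proof.** The upper bound is (3.1). For the lower bound, let $m=20n$ and suppose that $b=b_m(G)/2>0$. Choose $g_1,\dots,g_m\in G$ with $\|\sum a_ig_i\|\ge b\sum|a_i|$ for all $a$.

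By the Gilbert–Varshamov bound, there is a set $S\subset\{-1,1\}^m$ of at least $e^{m/8}$ vectors, any two of which differ in at least $m/4$ places. The set $F$ of the elements $f_s=\frac1m\sum s_ig_i$, $s\in S$, has $\|F\|_G\le1$.

By the Hahn–Banach theorem, there are functionals $\varphi_s$ with $\|\varphi_s\|\le1/b$ and $\varphi_s(g_i)=s_i$. Define $T:X\to\ell_\infty(S)$ by $Tx=(\varphi_s(x))_s$. The points $Tf_s$ lie in the unit ball and have mutual distances at least $1/2$.

Suppose that every $f_s$ is within $b/8$ of a subspace $Y$ of dimension at most $n$. Then the ball of radius $9/8$ in $T(Y)$ contains $|S|$ points at mutual distances at least $1/4$. Comparison of volumes gives $|S|\le10^n$, whereas $|S|\ge e^{2.5n}>10^n$. □

As an example outside the spaces covered by [11], we consider perceptrons in the supremum norm. For Heaviside units chosen separately for each function, the rate below is known [14].

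**Corollary 6.2.** *Let $\Omega\subset\mathbb R^d$ be compact, $\zeta:\mathbb R\to[0,1]$ continuous and nondecreasing, and $\pi$ any Borel probability measure on $\mathbb R^d\times\mathbb R$. There is a sequence of units $\zeta(w_i\cdot x+\tau_i)$ such that, for every $n$, every function*

$$f(x)=\int h(w,\tau)\,\zeta(w\cdot x+\tau)\,d\pi(w,\tau),\qquad|h|\le1,$$

*is within $C_d\,n^{-1/2-1/(2d)}$, uniformly on $\Omega$, of the span of the first $n$ units. The constant $C_d$ depends only on $d$.*

**Proof.** Let $G\subset C(\Omega)$ be the set of all such units. By Proposition 2.1 (ii) and Theorem 3.1, it suffices to bound $b_n(G)$. If $\|\sum a_ig_i\|\ge b\sum|a_i|$ for all $a$, then the closed symmetric convex hull $P$ of

$$\mathcal A=\{(g_1(x),\dots,g_n(x)):\ x\in\Omega\}$$

contains $[-b,b]^n$.

The class $\mathcal A$ is obtained by composing an affine family of dimension at most $d$ with a monotone function, so its pseudo-dimension is at most $d$. By Haussler's theorem [7], its covering numbers in the normalized Euclidean norm are $O_d(\varepsilon^{-2d})$. Covering numbers $O(\varepsilon^{-v})$ for a bounded class imply logarithmic covering numbers $O(\varepsilon^{-2v/(v+2)})$ for its convex hull [25, Theorem 2.6.9].

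Thus $P$ is covered by $e^{O_d(n)}$ balls of radius $\varepsilon=n^{-1/2-1/(2d)}$. Each has volume at most $(5\varepsilon)^n$, so $b=O_d(\varepsilon)$. □

## 7 Application to learning from data

Let $\mathcal H_K$ be a reproducing kernel Hilbert space, and fix inputs $x_1,\dots,x_m$. Consider the regularized empirical error

$$\mathcal E(f)=\frac1m\sum_{i=1}^m\ell_i(f(x_i))+\gamma\|f\|_K^2,$$

where the functions $\ell_i$ encode the outputs and the loss. Put $G=\{K(x_i,\cdot):\ i\le m\}$.

For a Lipschitz loss, (1.1) gives an excess of order $n^{-1/2}$. A common basis approximates the subgradients of the loss term as well as the argminimum, which squares the rate. Related estimates for randomly chosen centers appear in [1], [5].

**Theorem 7.1.** *For every $n$ there are at most $n$ centers among the inputs, depending only on $K$ and the inputs, with the following property. If $X_n$ is the span of their kernel functions, then for all $\gamma>0$ and all convex $L$-Lipschitz functions $\ell_i:\mathbb R\to\mathbb R$,*

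$$\inf_{X_n}\mathcal E-\min_{\mathcal H_K}\mathcal E\le\frac{C^2L^2}{2\gamma}\,b_{\lceil n/C\rceil}(G)^2\le\frac{C^3L^2s_G^2}{2\gamma n}.$$

**Proof.** Apply Theorem 3.1 to

$$F=\Big\{\frac1m\sum_ih_iK(x_i,\cdot):\ |h_i|\le1\Big\},$$

which has $\|F\|_G\le1$. The optimality condition for $\mathcal E$ gives $g^o\in\frac L{2\gamma}F$.

Let $P$ be the orthogonal projection onto $X_n$, and let $P^\perp=I-P$. Since $\|Pg^o\|_K\le\|g^o\|_K$,

$$\mathcal E(Pg^o)-\mathcal E(g^o)\le\frac Lm\sum_i|(P^\perp g^o)(x_i)|=L\max_{f\in F}\langle P^\perp f,P^\perp g^o\rangle_K\le\frac{L^2}{2\gamma}\Delta_n^2.$$

The second inequality of the theorem follows from Proposition 2.2 (i). □

In dual form, Theorem 3.1 tells where to sample an unknown function.

**Corollary 7.2.** *Let $\mathcal U$ be a convex symmetric set of bounded measurable functions on a probability space. Suppose that fewer than $2^n$ balls of radius $\varepsilon>0$ in the supremum norm cover $\mathcal U$. Then there are at most $Cn$ points $x_i$ and numbers $\lambda_i\ge0$ with $\sum\lambda_i\le C$ such that*

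$$\|u\|_{L_1}\le\sum_i\lambda_i|u(x_i)|+(C+5)\varepsilon\qquad\text{for all }u\in\mathcal U.$$

**Proof.** Let $X=\ell_\infty(\mathcal U)$, and let $G$ consist of the point evaluations. If $b_n(G)>\varepsilon$, then by separation there are $n$ points on which $\mathcal U$ realizes every sign pattern with absolute values greater than $\varepsilon$. This gives $2^n$ functions at mutual distances greater than $2\varepsilon$, which is impossible. Hence $b_n(G)\le\varepsilon$.

Choose a finite $2\varepsilon$-net in $\mathcal U$. By the law of large numbers, some finitely supported probability measure $\mu$ reproduces the $L_1$-norms of its members to within $\varepsilon$. Then $\|u\|_{L_1}\le\int|u|\,d\mu+5\varepsilon$ on $\mathcal U$. Apply Theorem 3.1 (i) and (2.1), taking for $\varphi$ the coordinate functional at $u$. □

Two members of $\mathcal U$ that agree at these points therefore differ by at most $2(C+5)\varepsilon$ in $L_1$. So a decay $n^{-s}$ of the uniform entropy numbers of such a class passes to its $L_1$ sampling error for every $s>0$. The survey [10, Section 5] records this transfer for $s<1/2$.

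## 8 Discussion

The extended Ritz method needs less information about an argminimum than (1.1) suggests. To choose the basis, it suffices to know a measure that dominates the coefficients of the argminimum. The classical Ritz method on that basis then attains the bound (1.2), and by Theorem 6.1 no other common subspace does essentially better in the worst case.

Finite joint variation is a real restriction. An infinite orthonormal set $F=G$ has elements of variation one, but no finite-dimensional subspace is within a distance less than one of all of them. Also, the proof of Theorem 3.1 establishes existence only. It gives neither a practical value of $C$ nor an efficient procedure for finding the basis.
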